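\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathptmx}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\addtokomafont{disposition}{\rmfamily}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{An Elementary Proof of the Nonlinear Strict Cone Separation Theorem in Real Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
\begin{abstract}
In this paper, we give an elementary proof of the theorem of G\"unther, Khazayel and Tammer (2023, arXiv:2303.06392) on the strict separation of two possibly nonconvex cones by a Bishop-Phelps cone, under the original hypotheses. The known argument uses the Hahn-Banach theorem at two stages: first to show that closed, convex sets are weakly closed, and then to separate two convex sets in the weak topology. We replace the second stage by the minimization of a finite sum of squares. The separating functional is a weighted average of finitely many functionals, each of which separates a single point, and the weights are read off from the minimizer. No theory of locally convex spaces is needed.
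\end{abstract}

\begin{flushleft}
\textbf{Mathematics subject classifications (MSC 2020):} 46A22; 49J27; 90C48
\end{flushleft}

\section{Introduction}

Scalarization methods in nonconvex vector optimization depend on separating cones that no hyperplane separates. Kasimbeyli \cite{Kas} proposed to do this, in a real normed space $(E,\|\cdot\|)$ with dual space $E^*$, by means of the normlinear functions $x^*+\alpha\|\cdot\|$, where $x^*\in E^*$ and $\alpha\geq0$. His approach was developed further by Garc\'{i}a-Casta\~{n}o, Melguizo-Padial and Parzanese \cite[Th. 3.1]{GMP}, by G\"unther, Khazayel and Tammer \cite{GKT22}, \cite{GKT}, and by Garc\'{i}a-Casta\~{n}o et al. \cite{GGMT}.

For two nontrivial cones $K,A\subseteq E$, one looks for a pair $(x^*,\alpha)$ with
\begin{equation}\label{eq:sep}
x^*(a)+\alpha\|a\|>0>x^*(k)+\alpha\|k\|
\quad\text{for all } a\in A\setminus\{0\},\ k\in -K\setminus\{0\}.
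\end{equation}
If $\alpha>0$ and $y^*:=-\alpha^{-1}x^*$, then the Bishop-Phelps cone
$$C(y^*):=\{x\in E\mid y^*(x)\geq\|x\|\}$$
contains $-K\setminus\{0\}$ in its interior and meets $A$ only at the origin.

The main result of \cite{GKT}, namely \cite[Th. 5.2]{GKT}, characterizes a slightly strengthened form of \eqref{eq:sep} by the disjointness of two closed, convex sets, one of which is weakly compact. Its proof passes to the weak topology and quotes the strict separation theorem for two convex sets in a locally convex space (Rudin \cite[Th. 3.4 (b)]{Rudin}). The later paper \cite[Prop. 2.1]{GGMT} treats the weakly compact case in the same way. The quoted theorem carries the difficulty of the problem: the case of it that is used can be recovered from the cone separation theorem (see Remark \ref{rem:equiv}).

Our proof does not quote it. We start from the observation that the functionals $y^*$ with $C(y^*)\cap A=\{0\}$ form a convex set. Hence we may separate one point at a time, keep finitely many of the resulting functionals, and average them. Only the weights have to be found, and a classical least squares device provides them.

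Section \ref{sec:pre} fixes the notation and recalls the separation of a point from a closed, convex set. The averaging step is carried out in Section \ref{sec:av}. In Section \ref{sec:main}, we prove both separation theorems \cite[Th. 5.1 and 5.2]{GKT} (see Theorems \ref{th:suff} and \ref{th:main}) and compare the argument with the earlier ones. Section \ref{sec:con} summarizes the outcome.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Cones, Norm-Bases and Augmented Dual Cones}

We adopt the notation of \cite{GKT}. The real normed space $E$ need not be complete, and $\mathbb{B}$ is its closed unit ball. We write $\cl$ for the norm closure, $\cl_w$ for the weak closure and $\conv$ for the convex hull. Moreover, $\mathbb{R}_+:=[0,\infty)$, $\mathbb{P}:=(0,\infty)$, and $s_+:=\max\{s,0\}$ for $s\in\mathbb{R}$.

A cone is a set $K\subseteq E$ with $0\in K=\mathbb{R}_+\cdot K$, and it is nontrivial if $\{0\}\neq K\neq E$. Neither convexity nor closedness is required. The norm-base of $K$ is $B_K:=\{x\in K\mid\|x\|=1\}$. We put
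\begin{align*}
K^{\#}&:=\{x^*\in E^*\mid x^*>0\text{ on }K\setminus\{0\}\},\\
K^{aw\#}&:=\{(x^*,\alpha)\in K^{\#}\times\mathbb{R}_+\mid x^*>\alpha\text{ on }\cl_wB_K\}.
\end{align*}
The second set, introduced in \cite{GKT}, is a subset of Kasimbeyli's augmented dual cone. Given nontrivial cones $K$ and $A$, we abbreviate
\begin{equation}\label{eq:PQ}
P:=\cl\conv(B_{-K})\qquad\text{and}\qquad Q:=\cl\conv(B_A\cup\{0\}).
\end{equation}
In \cite{GKT}, these sets are denoted by $\cl S_{-K}$ and $\cl S_A^0$, respectively.

\subsection{Classical Separation of a Point from a Convex Set}

The following textbook fact is our only use of the Hahn-Banach theorem. We recall its usual proof, which involves no separation of two sets.

\begin{lemma}\label{lem:point}
Let $V\subseteq E$ be closed and convex with $0\in V$, and let $x\in E\setminus V$. Then, some $y^*\in E^*$ satisfies $y^*<1$ on $V$ and $y^*(x)>1$.
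\end{lemma}

\begin{proof}
Take $0<r<\operatorname{dist}(x,V)$, so that $x\notin\cl(V+r\mathbb{B})$. The Minkowski functional $\mu$ of $V+r\mathbb{B}$ is sublinear, with $\mu\leq r^{-1}\|\cdot\|$ on $E$, $\mu\leq1$ on $V$, and $\mu(x)>1$. By the Hahn-Banach theorem, $tx\mapsto t\mu(x)$ extends from $\mathbb{R}x$ to a linear functional on $E$ that is dominated by $\mu$, and hence continuous. Divide it by any number in $(1,\mu(x))$.
\end{proof}

\section{Averaging Approach based on Bishop-Phelps Cones}\label{sec:av}

The condition $C(y^*)\cap A=\{0\}$ means that $y^*<1$ on $B_A$, and so it is preserved under convex combinations of functionals. The next lemma selects a suitable combination.

\begin{lemma}\label{lem:av}
Let $U\subseteq E$ be nonempty, convex and weakly compact, and let $F\subseteq E^*$ be convex. Assume that for every $x\in U$ there is $y^*\in F$ with $y^*(x)>1$. Then, there is $y^*\in F$ with $\inf_{x\in U}y^*(x)>1$.
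\end{lemma}

\begin{proof}
By weak compactness, $U$ is covered by finitely many half-spaces $\{y_i^*>1\}$ with $y_1^*,\ldots,y_n^*\in F$, and the weakly continuous function
$$h(x):=\sum_{i=1}^n\big(y_i^*(x)-1\big)_+^2$$
attains its minimum over $U$ at a point $u$. The numbers $\lambda_i:=(y_i^*(u)-1)_+$ have a positive sum $\lambda$, because $u$ is covered. Put
$$y^*:=\frac1\lambda\sum_{i=1}^n\lambda_iy_i^*\in F.$$
Only functionals with $y_i^*(u)>1$ receive positive weight, hence $y^*(u)>1$. For $x\in U$, the segment from $u$ to $x$ lies in $U$. Since $s\mapsto s_+^2$ has derivative $2s_+$, the minimality of $u$ yields
$$0\leq\frac{d}{dt}\,h\big(u+t(x-u)\big)\Big|_{t=0}=2\lambda\,y^*(x-u).$$
Thus, $y^*(x)\geq y^*(u)>1$ for all $x\in U$.
\end{proof}

\begin{remark}[related to the works \cite{BvN}, \cite{Fan}, \cite{GM}, \cite{McShane}]
The ingredients of Lemma \ref{lem:av} are classical. Its statement is a special case of the minimax theorem of Fan \cite{Fan}. Sums of squared positive parts were used for matrix games by Brown and von Neumann \cite{BvN}, and McShane \cite{McShane} obtained Lagrange multipliers from the positive parts at a minimizer of a penalized function. Geometrically, this is the nearest point argument for an orthant in $\mathbb{R}^n$. In cone separation, finite coverings appear in Garc\'{i}a-Casta\~{n}o and Melguizo-Padial \cite[Th. 3.5, Cor. 3.6]{GM}. There, the local separating functions are combined by a maximum, which produces a finite union of cones. Averaging produces a single Bishop-Phelps cone.
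\end{remark}

\section{Strict Cone Separation Theorems in Real Normed Spaces}\label{sec:main}

We begin with the existence result \cite[Th. 5.1]{GKT}.

\begin{theorem}\label{th:suff}
Let $K$ and $A$ be nontrivial cones in a real normed space $E$. Suppose that the sets $P$ and $Q$ in \eqref{eq:PQ} are disjoint and that one of them is weakly compact. Then, \eqref{eq:sep} holds for some $(x^*,\alpha)\in K^{aw\#}\cap(E^*\times\mathbb{P})$.
\end{theorem}

\begin{proof}
It suffices to find $x^*\in E^*$, $\alpha\in\mathbb{R}$ and $\varepsilon>0$ with
\begin{equation}\label{eq:goal}
x^*+\alpha>0\ \text{ on }B_A\cup\{0\}\qquad\text{and}\qquad x^*+\alpha\leq-\varepsilon\ \text{ on }B_{-K}.
\end{equation}
Indeed, evaluation at $0$ gives $\alpha>0$, and \eqref{eq:sep} follows by positive homogeneity. Moreover, $x^*\geq\alpha+\varepsilon$ on $B_K$, hence on $\cl_wB_K$, and so $(x^*,\alpha)\in K^{aw\#}$.

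Let $P$ be weakly compact. By Lemma \ref{lem:point} with $V:=Q$, we may apply Lemma \ref{lem:av} to $U:=P$ and $F:=\{y^*\in E^*\mid y^*<1\text{ on }Q\}$. We obtain $y^*\in F$ and $\varepsilon>0$ with $y^*\geq1+\varepsilon$ on $P$. Then, $(x^*,\alpha):=(-y^*,1)$ satisfies \eqref{eq:goal}.

If instead $Q$ is weakly compact (a case not needed for Theorem \ref{th:main}), fix $z\in P$ and argue in the same way with $V:=P-z$ and $U:=Q-z$. This gives $y^*\in E^*$ and $\varepsilon>0$ with $y^*<1$ on $P-z$ and $y^*\geq1+2\varepsilon$ on $Q-z$. Then, $(x^*,\alpha):=(y^*,-y^*(z)-1-\varepsilon)$ satisfies \eqref{eq:goal}.
\end{proof}

This leads to the main theorem \cite[Th. 5.2]{GKT}. As is well known, its compactness hypothesis holds automatically when $E$ is reflexive.

\begin{theorem}\label{th:main}
Let $K$ and $A$ be nontrivial cones in a real normed space $E$, and let $P$ and $Q$ be given by \eqref{eq:PQ}. If $P$ is weakly compact, then the following three assertions are equivalent:
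\begin{itemize}
\item[$1^\circ$] $P\cap Q=\emptyset$.
\item[$2^\circ$] Some $(x^*,\alpha)\in K^{aw\#}\cap(E^*\times\mathbb{P})$ satisfies \eqref{eq:sep}.
\item[$3^\circ$] Some $(x^*,\alpha)\in K^{aw\#}$ satisfies \eqref{eq:sep}.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{th:suff} gives $1^\circ\Longrightarrow2^\circ$, and $2^\circ\Longrightarrow3^\circ$ is trivial.

Take $(x^*,\alpha)$ as in $3^\circ$. On the weakly compact set $P\cap\cl_wB_{-K}$, which contains $B_{-K}$, we have $x^*<-\alpha$. Hence $x^*$ has a maximum $\beta<-\alpha$ there. The closed half-space $\{x^*\leq\beta\}$ contains $B_{-K}$, and therefore $P$. The closed half-space $\{x^*\geq-\alpha\}$ contains $B_A\cup\{0\}$, by \eqref{eq:sep} and $\alpha\geq0$, and therefore $Q$. These half-spaces are disjoint, which proves $1^\circ$.
\end{proof}

\begin{remark}[related to the works \cite{GGMT}, \cite{GKT}]\label{rem:compare}
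The rescaling to norm-bases and the proof of $3^\circ\Longrightarrow1^\circ$ follow \cite{GKT}. The simplification concerns $1^\circ\Longrightarrow2^\circ$, for which \cite{GKT} relies on three results:
\begin{itemize}
\item[(a)] Mazur's theorem that closed, convex sets are weakly closed, which is obtained from point separation as in Lemma \ref{lem:point};
\item[(b)] the fact that $E$ with its weak topology is a locally convex space with dual $E^*$;
\item[(c)] the strict separation of a compact, convex set from a disjoint closed, convex set in a locally convex space, whose usual proof enlarges the compact set to an open one and applies the Hahn-Banach theorem again.
\end{itemize}
Of these, we retain only the point separation behind (a). The computation in Lemma \ref{lem:av} takes the place of (b) and (c). In \cite[Prop. 2.1]{GGMT}, convex sets at positive distance are treated by separating the origin from the closure of their difference. Assertion $1^\circ$, however, provides only disjointness, and for that case the proof given there returns to (a)--(c).

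The gain lies in the prerequisites. A reader who takes (a)--(c) for granted already has a short deduction of Theorem \ref{th:main} in \cite{GKT}, and we do not claim to shorten that deduction. The next remark explains why the proof of (c) should be counted in the comparison.
\end{remark}

\begin{remark}\label{rem:equiv}
Every proof of Theorem \ref{th:main} also proves the case of (c) that is used for it in \cite{GKT}. Let $\Omega^1,\Omega^2$ be nonempty, disjoint, bounded, closed, convex sets in a real normed space $X$, with $\Omega^1$ weakly compact. After scaling, both lie in the unit ball. Equip $E:=X\times\mathbb{R}$ with the maximum norm and put
$$-K:=\mathbb{R}_+\cdot(\Omega^1\times\{1\}),\qquad A:=\mathbb{R}_+\cdot(\Omega^2\times\{1\}).$$
Then, $P=\Omega^1\times\{1\}$ is weakly compact and $Q=\cl\big([0,1]\cdot(\Omega^2\times\{1\})\big)$. If $t_n(\omega_n,1)\to(x,1)$ with $\omega_n\in\Omega^2$, then $t_n\to1$ and $\omega_n\to x$, so $x\in\Omega^2$. Hence $P\cap Q=\emptyset$. For a pair $(x^*,\alpha)$ as in $2^\circ$, the functional $f:=x^*(\cdot,0)$ satisfies
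$$\max_{\Omega^1}f<-\alpha-x^*(0,1)\leq\inf_{\Omega^2}f.$$
\end{remark}

\begin{remark}\label{rem:class}
Since the functional is built as an average, convex side conditions can be imposed on it at no cost. Let $P$ be weakly compact and let $G\subseteq E^*$ be convex (for instance, the set of functionals that are monotone for a given ordering). Then, there is $y^*\in G$ such that $(-y^*,1)$ belongs to $K^{aw\#}$ and satisfies \eqref{eq:sep} if and only if
$$\forall\,x\in P\ \ \exists\,y^*\in G:\quad C(y^*)\cap A=\{0\}\ \text{ and }\ y^*(x)>1.$$
For sufficiency, Lemma \ref{lem:av} with $U:=P$ and $F:=\{y^*\in G\mid y^*<1\text{ on }B_A\}$ gives \eqref{eq:goal}. For necessity, the proof of $3^\circ\Longrightarrow1^\circ$ shows that $y^*>1$ on $P$.
\end{remark}

The compactness step in $3^\circ\Longrightarrow1^\circ$ cannot be removed. In contrast to Theorem \ref{th:suff}, compactness of $Q$ is no substitute for that of $P$.

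\begin{example}
Let $E:=\ell_1$ with unit vectors $e_1,e_2,\ldots$, and put
$$b_n^\pm:=\tfrac1ne_1\pm\big(1-\tfrac1n\big)e_n,\qquad K:=\mathbb{R}_+\cdot\{b_n^\pm\mid n\geq2\},\qquad A:=\mathbb{R}_+\cdot\{e_1\}.$$
The set $Q$ is a compact segment, and \eqref{eq:sep} holds for $x^*(x):=x_1$ and $\alpha:=0$. Every $x\in\cl_wB_K$ satisfies $x_1\geq0$ and $|\sum_{i\geq2}x_i|\geq\frac12$. If $x_1=0$, then $x\in\cl_w\{b_n^\pm\mid n>N\}$ for every $N$, which forces $x=0$, a contradiction. Thus, $(x^*,0)\in K^{aw\#}$, and $3^\circ$ holds. However, $-\frac1ne_1=-\frac12(b_n^++b_n^-)\in P$ for all $n\geq2$, hence $0\in P\cap Q$, and $1^\circ$ fails.
\end{example}

\section{Conclusions}\label{sec:con}

We proved the strict cone separation theorems of G\"unther, Khazayel and Tammer \cite{GKT} in their full generality, using only
\begin{itemize}
\item[$\bullet$] the separation of one point from a closed, convex set in the norm topology (Lemma \ref{lem:point}),
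\item[$\bullet$] finite subcovers and the attainment of extrema on compact sets,
\item[$\bullet$] the derivative of a sum of squares along a segment (Lemma \ref{lem:av}).
\end{itemize}
The argument exhibits the separating functional as an average of pointwise separating ones. It therefore also respects convex restrictions on that functional (Remark \ref{rem:class}), such as the monotonicity requirements that arise in scalarization.

\begin{thebibliography}{99}

\bibitem{BvN} G.~W. Brown and J.~von Neumann, Solutions of games by differential equations, in: \emph{Contributions to the Theory of Games}, Ann. of Math. Stud. 24, Princeton University Press, 1950, 73--79.

\bibitem{Fan} K.~Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. USA} 39 (1953), 42--47.

\bibitem{GGMT} F.~Garc\'{i}a-Casta\~{n}o, C.~G\"unther, M.~A. Melguizo-Padial and C.~Tammer, Symmetric and non-symmetric cone separation via Bishop-Phelps cones in normed spaces, arXiv:2503.10184 (version of March 2025).

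\bibitem{GM} F.~Garc\'{i}a-Casta\~{n}o and M.~A. Melguizo-Padial, Directionally fine families of cones: construction principles, approximation, and separation, arXiv:2609.15337 (2026).

\bibitem{GMP} F.~Garc\'{i}a-Casta\~{n}o, M.~A. Melguizo-Padial and G.~Parzanese, Sublinear scalarizations for proper and approximate proper efficient points in nonconvex vector optimization, \emph{Math. Meth. Oper. Res.} 97 (2023), 367--382.

\bibitem{GKT22} C.~G\"unther, B.~Khazayel and C.~Tammer, Nonlinear cone separation theorems in real topological linear spaces, arXiv:2212.06293 (2022).

\bibitem{GKT} C.~G\"unther, B.~Khazayel and C.~Tammer, Nonlinear strict cone separation theorems in real normed spaces, arXiv:2303.06392 (2023).

\bibitem{Kas} R.~Kasimbeyli, A nonlinear cone separation theorem and scalarization in nonconvex vector optimization, \emph{SIAM J. Optim.} 20 (2010), 1591--1619.

\bibitem{McShane} E.~J. McShane, The Lagrange multiplier rule, \emph{Amer. Math. Monthly} 80 (1973), 922--925.

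\bibitem{Rudin} W.~Rudin, \emph{Functional Analysis}, McGraw-Hill, New York, 1973.

\end{thebibliography}

\end{document}
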